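# Which Access Rules Allow Strongly Consistent Channel Selection? A Dichotomy for Regular Nowhere-Additive Rules, and Exact Utilization Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selfish user who selects among shared channels is *strongly consistent* if, in the long run, it earns as much as the best channel of every single trial would have paid. We ask which medium access rules allow all users to be strongly consistent, whatever their channel qualities. A user's airtime may depend on the classes and weights of all users in its channel, not only on their total load. We consider *regular* rules, which are smooth and monotone in continuously adjustable weights and under which airtime vanishes as a competitor's weight grows.

For regular rules that are nowhere additive we prove a dichotomy. Either the rule has a weighted potential, and one bandit strategy is strongly consistent in every game; or some game has no pure equilibrium, and deciding whether strong consistency is attainable is NP-hard. Earlier necessity theorems for general sharing rules need players who use several resources at once.

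We then compute the airtime that this guarantee costs, for regular rules with one class of users. If shares are proportional to weights, the best worst-case utilization is exactly $e^{-\gamma}\approx0.561$, where $\gamma$ is Euler's constant. If a share depends on the competitors only through their total weight, it is exactly $1/e$.

## I. Introduction

### A. Related Works

Maghsudi and Stańczak [1] model channel selection by device-to-device (D2D) users as a bandit game in which a base station broadcasts all choices. They seek strong consistency without assuming a potential game, and they regard the particular carrier sense multiple access (CSMA) scheme as immaterial. However, their Lemma 2 infers from calibration that forecasts approach the realized action profile, and calibration does not imply this. In fact, all users can be strongly consistent only if the game has a pure Nash equilibrium (Lemma 1 below). This obstruction does not concern convergence to correlated equilibria. It leaves the question of which access schemes support the goal of [1], and whether any of them escapes potential games.

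When players choose *sets* of resources, potentials [2] are known to be unavoidable. Chen, Roughgarden and Valiant [3] characterized the budget-balanced sharing rules that guarantee equilibria. Gopalakrishnan, Marden and Wierman [4] showed, without budget balance, that only generalized weighted marginal-contribution rules do so. Harks and Klimm [5] showed that in weighted congestion games only affine or exponential costs do so. These proofs use actions consisting of several resources, and therefore do not apply to channel selection.

With one resource per player the picture is different. Unweighted games with player-specific payoffs always have pure equilibria, although they need not have a potential [6]. Weighted games with common monotone costs have them too, even when costs depend on the set of users [7]. When weights and individual preferences are combined, the literature provides special existence results, counterexamples and open questions [6], [8]–[10]. Resource-dependent weights are treated in [11] and [12]. For multichannel ALOHA, equilibria follow from a potential [13].

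### B. Contribution

- For regular, nowhere-additive rules (Assumptions 1 and 2), a weighted potential is necessary and sufficient for pure equilibria, and hence for strong consistency, under all channel qualities. This is a single-resource counterpart of the theorem of [4].
- For every other rule satisfying these assumptions, deciding whether an equilibrium exists is NP-hard, even with at most two usable channels per user.
- For regular rules with one class, we find the largest worst-case utilization compatible with guaranteed equilibria. It is $e^{-\gamma}$ for rules that share in proportion to weights and $1/e$ for load-based rules. Explicit rules attain both values.

The proofs build circuits out of users. A signal has an energy, and we show that it can be reshaped with arbitrarily small loss. Any failure of the potential condition then yields an amplifier, and amplifiers yield logic with feedback.

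### C. Paper Structure

Section II describes the model. Section III introduces signals. Section IV states the characterization and Section V the utilization limits. Section VI concludes, and the Appendix contains the longer proofs.

## II. System Model and Problem Formulation

### A. System Model

There are $K$ users and $M\ge2$ channels. In trial $t$, user $k$ selects a channel $m_{k,t}$. It receives a private reward with mean $f_{m_{k,t},k}(k_t^-)$, where $k_t^-$ lists the choices of the others. Given the choices, rewards are independent across trials and have bounded variance. After each trial the base station broadcasts all choices. Users know $K$, $M$ and their own index.

### B. Transmission Model

A *type* consists of a class, taken from an arbitrary set, and a weight $w>0$. The class may describe a technology and the weight a priority. One class is the *reference class*, and its types are written as numbers. A *crowd* is a finite multiset of types. We write $N+a$ and $N-a$ for adding and removing a member, and $n\times a$ for $n$ copies of $a$.

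An *access rule* gives airtime $\tau(a;N)>0$ to a user of type $a$ whose competitors form the crowd $N$. A *game* specifies types $a_k$ and qualities $q_{m,k}\ge0$. As in the orthogonal access model of [1],

$$f_{m,k}(k^-)=q_{m,k}\,\tau(a_k;N_{m,k}),$$

where $N_{m,k}$ is the crowd of the other users on channel $m$. Channel $m$ is *usable* for $k$ if $q_{m,k}>0$, and every user has a usable channel. The *cost* is

$$c(a;N)=\log\tau(a;\{1\})-\log\tau(a;N).$$

**Assumption 1 (regularity).** Fix the classes of $a$ and of the members of $N$, and regard the weights as variables. A member of $N$ of weight $0$ counts as absent.

a) $c(a;N)$ is continuous. For non-empty $N$ it extends continuously to the case where $a$ has weight $0$. The function $p(N)=c(0;N)$ is strictly increasing in each weight.

b) For non-empty $N$ and $a$ of positive weight, $c(a;N)$ has positive, jointly continuous partial derivatives in the weights of $N$, one-sided at $0$. Put $\kappa(a;N)=\partial_vc(a;N+v)|_{v=0}$. In each class, $\kappa(a;\{1\})$ stays bounded away from $0$ as the weight of $a$ tends to $0$.

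c) $c(a;N)$ and $p(N)$ tend to infinity when the weight of any member of $N$ does.

Thus $p$ is the congestion felt by a negligible user. Define

$$d(a;N)=p(N+a)-p(N),\qquad \iota(a,b;N)=c(a;N+b)-c(a;N).$$

**Assumption 2 (nowhere additive).** For all types $a,b$, the quantity

$$\Delta(a,b;N)=p(N+a+b)-p(N+a)-p(N+b)+p(N)$$

is non-zero for a dense set of weights of $N$, for every positive number of members and every choice of their classes.

For instance, Assumption 2 holds if a newcomer always adds strictly less congestion to a larger crowd. Since $\Delta(a,b;N)=d(a;N+b)-d(a;N)$, it implies the weaker property

**(V)** for every reference weight $w$, the value $d(w;N)$ is not the same for all non-empty $N$.

### C. Problem Formulation

Following [1], user $k$ is *strongly consistent* if, almost surely,

$$S_{k,T}=\frac{\sum_{t\le T}f_{m_{k,t},k}(k_t^-)}{\sum_{t\le T}\max_mf_{m,k}(k_t^-)}\longrightarrow1 .$$

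An *equilibrium* always means a pure Nash equilibrium.

**Lemma 1.** *If a game has no equilibrium, there is $\delta>0$ such that $\min_kS_{k,T}\le1-\delta$ for every $T$ and every sequence of play. Conversely, there is a strategy, independent of the rule and the qualities, under which all users are strongly consistent in every game that has an equilibrium.*

*Proof:* See Appendix A. ∎

**Definition 1.** A rule is *stable* if each of its games has an equilibrium. It is *balanced* if there are numbers $\lambda(a)>0$ and a function $\Phi$ on crowds such that

$$-\log\tau(a;N)=\lambda(a)\,[\Phi(N+a)-\Phi(N)]\quad\text{for all }a,N. \tag{1}$$

Condition (1) is the weighted marginal-contribution form of [4], applied to $\log\tau$. The next lemma is standard [2], [4].

**Lemma 2.** *A balanced rule is stable. A rule is balanced if, for some $\lambda>0$, the quantity $\iota(a,b;N)/\lambda(a)$ is symmetric in $a,b$ for every $N$.*

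*Proof:* Let $N_m$ be the crowd on channel $m$. On profiles of usable channels,

$$\sum_m\Phi(N_m)-\sum_k\frac{\log q_{m_k,k}}{\lambda(a_k)}$$

is a weighted potential for the costs $-\log f_{m,k}$. Its minimizers are equilibria. For the second claim, put

$$\Phi(\{a_1,\dots,a_n\})=-\sum_i\frac{\log\tau(a_i;\{a_1,\dots,a_{i-1}\})}{\lambda(a_i)}.$$

By the assumed symmetry, exchanging two consecutive members does not change this sum. So $\Phi$ is well defined, and it satisfies (1). ∎

## III. Signals and Construction of an Amplifier

Assumption 1 is in force throughout this section.

### A. Signals

Our constructions depend on a small number $\epsilon>0$. Every channel has a non-empty *background* of users for whom it is the only usable channel. Every other user has two usable channels $X,Y$. It prefers $X$ exactly when its cost on $X$ minus its cost on $Y$ is below the threshold $\log(q_X/q_Y)$, which we may choose freely.

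These mobile users are of two kinds. A *heavy* user has a type independent of $\epsilon$ and a threshold $\theta+\epsilon\beta$. A *light* user of *mass* $u$ has reference weight $\epsilon u$ and a threshold $\theta$.

The *level* of a channel is $p$ evaluated at its background and its heavy users. Let $U_X$ be the total mass of the light users on $X$. The *margin* of a light user is

$$\mathrm{level}(X)-\mathrm{level}(Y)-\theta .$$

The margin of a heavy user of type $a$ is the pair

$$\big(\,c(a;N_X)-c(a;N_Y)-\theta,\ \ \kappa(a;N_X)U_X-\kappa(a;N_Y)U_Y-\beta\,\big),$$

where $N_X,N_Y$ consist of the backgrounds and the other heavy users. The sign of a pair is that of its first non-zero entry. We call the first entry the *leading margin*.

A user *wants* $X$ if its margin is negative and wants $Y$ if it is positive. It is *content* if it does not want its other channel, and *firm* if it wants its present one.

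By Assumption 1, the margins are the leading terms of the true comparisons as $\epsilon\to0$. Hence, in a fixed finite construction and for all small $\epsilon$,

$$\text{all mobile users firm}\ \Longrightarrow\ \text{equilibrium}\ \Longrightarrow\ \text{all mobile users content}. \tag{2}$$

**Definition 2.** A *signal* $(d,u)$ carrying a bit $\sigma$ is a channel of level $\ell+\sigma d$, for some constant $\ell$, to which further light users of total mass at most $u$ may be attached. We call $d>0$ the *jump* and $u\ge0$ the *budget*.

A *converter* from one list of signals to another is a finite set of new channels and users. Only its light users may use the input channels, and only within the budgets. For each $\sigma$ it has a placement of its mobile users with the following property. Suppose that all inputs carry $\sigma$, and that arbitrary light users within the budgets sit on the outputs. Then this placement is the only one in which its mobile users are all content. In it they are all firm, and all outputs carry $\sigma$.

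An input may be passed on as an output. Several entries of a list may refer to one channel, in which case their budgets add up. The constants $\ell$ do not matter, since thresholds can be shifted.

For lists of pairs $(d,u)$, write $\mathbf X'>\mathbf X$ if every jump and every budget is strictly larger. Write $\mathbf X\rightsquigarrow\mathbf Y$ if for every $\mathbf X'>\mathbf X$ there is a converter from $\mathbf X'$ to some $\mathbf Y'>\mathbf Y$.

Converters compose, so $\rightsquigarrow$ is transitive and may be applied to sublists. Entries may be decreased or dropped, and budgets may be split. Multiplying all budgets by a positive constant preserves $\rightsquigarrow$, because all masses and all $\beta$ can be rescaled.

### B. Construction of an Amplifier

The product $du$ plays the role of an energy. The next lemma shows that it can be reshaped almost without loss.

**Lemma 3.** *Under (V), $(d,u)\rightsquigarrow(d',u')$ whenever $d'u'<du$.*

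*Proof:* See Appendix B. ∎

We say that a rule *amplifies* if $(d,u)\rightsquigarrow(d',u')$ for all positive $d,u,d',u'$.

**Lemma 4.** *Under (V), if the rule does not amplify, there is a function $\lambda>0$ with*

$$\kappa(a;N)=\lambda(a)\,d(a;N)\quad\text{for all }a\text{ and all non-empty }N. \tag{3}$$

*In each class, $\lambda$ is continuous and tends to infinity as the weight tends to $0$.*

*Proof:* See Appendix B. ∎

**Lemma 5.** *Under (V), the rule amplifies if there are $n\ge2$, types $a_i$ and non-empty crowds $N_i$, indexed modulo $n$, such that*

$$\iota(a_i,a_{i-1};N_i)>\iota(a_i,a_{i+1};N_{i+1})\quad\text{for all }i. \tag{4}$$

*Proof:* See Appendix C. ∎

**Lemma 6.** *If the rule amplifies, some game with positive qualities has no equilibrium. Moreover, deciding whether a game has an equilibrium is NP-hard. This holds with types and qualities from fixed finite sets and at most two usable channels per user.*

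*Proof:* See Appendix D. ∎

## IV. Strong Consistency and Potentials

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

1. *In every game, some strategy profile makes all users strongly consistent.*
2. *The rule is stable.*
3. *The rule is balanced.*

*If they hold, the strategy of Lemma 1 works in every game. If they fail, both conclusions of Lemma 6 hold, so deciding whether strong consistency is attainable is NP-hard.*

*Proof:* See Appendix E. ∎

**Remark 1.** Consider one class, and let $x$ be the total weight of the competitors. Slotted ALOHA has $\tau=(1-e^{-w})e^{-x}$ and is balanced with $\lambda(w)=1/w$. Proportional sharing, ideal CSMA and slotted CSMA have, respectively,

$$\tau=\frac{w}{w+x},\qquad \tau=\frac{w}{1+w+x},\qquad \tau=\frac{e^w-1}{e^{w+x}-1+\alpha},$$

where $0<\alpha<1$ is the relative length of an idle slot. These three rules satisfy both assumptions. In each, $d/\kappa$ exceeds $w$ by strict concavity and tends to $w$ as $x\to\infty$. So (3) fails, and none of them is stable. The first case is the model of [10].

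**Remark 2.** Assumption 1 cannot simply be dropped. Rules in which airtime is a class-specific decreasing function of the *number* of competitors are stable, and need not have a potential [6].

## V. Utilization of Stable Rules

In this section there is one class. Let $L(S)$ be the total weight of a crowd $S$. A rule is *feasible* if $\sum_{w\in S}\tau(w;S-w)\le1$ for every non-empty $S$. Its *utilization* $\eta$ is the infimum of these sums.

A rule is *fair* if the users of a channel receive airtime in proportion to their weights. Equivalently, $\tau(w;N)=we^{-F(N+w)}$ for some function $F$ on crowds. A rule is *load-based* if $\tau(w;N)$ depends on $N$ only through $L(N)$.

**Theorem 2.** *Every feasible, fair and stable rule satisfying Assumption 1 has $\eta\le e^{-\gamma}$. The bound is attained in this class by the balanced rule*

$$\tau(w_k;S-w_k)=w_k\exp\Big(-\gamma-\mathbb E\log\sum_{l}w_lX_l\Big), \tag{5}$$

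*where $S=\{w_1,\dots,w_n\}$ and the $X_l$ are independent exponential variables of mean one.*

*Proof:* See Appendix F. ∎

**Theorem 3.** *Every feasible, load-based and stable rule satisfying Assumption 1 has $\eta\le1/e$. The bound is attained in this class by the balanced rule*

$$\tau(w;N)=s\,(1-s)^{(1-s)/s},\qquad s=\frac{w}{w+L(N)}, \tag{6}$$

*where $0^0=1$.*

*Proof:* See Appendix G. ∎

Neither theorem needs Assumption 2. The proofs show that a feasible regular rule of either kind that exceeds its bound amplifies, so Lemma 6 applies to it. For $n$ equal users, (6) gives each the airtime $\frac1n(1-\frac1n)^{n-1}$ of optimally tuned slotted ALOHA.

## VI. Conclusion and Remarks

For regular, nowhere-additive access rules, a guarantee of strong consistency requires a potential, even though each user takes only one channel. Among regular rules, the guarantee limits worst-case utilization to $e^{-\gamma}$ under fair sharing and to $1/e$ under load-based sharing. We do not know whether Assumption 2 can be removed from Theorem 1. Rules with only finitely many weights are outside the scope of these results.

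## VII. Appendix

### A. Proof of Lemma 1

If there is no equilibrium, then in every profile some user could gain at least a fixed $g>0$. After $T$ trials, some user has therefore lost at least $gT/K$. Take $\delta=g/(K\max f)$.

For the converse we use the familiar device of communicating through actions [14]. Period $r=1,2,\dots$ has three phases.

1. All $M^K$ profiles are played in a fixed order, $r^4$ times each. A user marks a profile if, by these samples, no deviation gains it more than $2/r$.
2. In $M^K$ further trials, each user announces its marks by selecting channel 1 or 2.
3. The first profile marked by everyone, or the first profile if there is none, is played $2^r$ times.

By Chebyshev's inequality, some estimate errs by more than $1/r$ with probability $O(r^{-2})$. Almost surely this happens only finitely often. From then on, everyone marks every equilibrium, and a commonly marked profile allows gains of at most $4/r$. For large $r$ such a profile is an equilibrium. Hence almost surely only $O(\log^5T)$ of the first $T$ trials are off equilibrium, and $S_{k,T}\to1$. ∎

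### B. Proof of Lemmas 3 and 4

By Assumption 1, $w\mapsto d(w;N)$ is an increasing bijection of $(0,\infty)$ for every non-empty $N$.

**Wires.** Suppose that the jump of a signal exceeds the range of possible levels of a channel $I$. Join the two channels by a light user. Choose its threshold so that the shifted levels of $I$ lie strictly between the two levels of the signal. This *wire* wants $I$ if $\sigma=1$ and wants the signal channel if $\sigma=0$, whatever happens on $I$.

**Switches.** A *switch* is a heavy user of type $a$ with two new channels $I,O$, whose backgrounds are $N,N'$. Its leading margin is zero. With $\kappa=\kappa(a;N)$ and $\kappa'=\kappa(a;N')$, the second entry of its margin is $\kappa U_I-\kappa'U_O-\beta$.

Attach to $I$ wires of total mass $u$, coming from signals that carry $\sigma$ and have jumps above $d(a;N)$. Allow further masses $u_I$ on $I$ and $u_O$ on $O$. If $\kappa u>\kappa u_I+\kappa'u_O$, choose

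$$\kappa u_I<\beta<\kappa u-\kappa'u_O .$$

The switch then wants $O$ if $\sigma=1$ and wants $I$ if $\sigma=0$. So $O$ is a signal $(d(a;N'),u_O)$ carrying $\sigma$, and $I$ is a signal $(d(a;N),u_I)$ carrying $1-\sigma$.

Using a type slightly heavier than $a$, continuity gives

$$\big(d(a;N),\,u\big)\rightsquigarrow\Big(d(a;N'),\ u\,\frac{\kappa(a;N)}{\kappa(a;N')}\Big). \tag{7}$$

Taking $N=N'$ shows that a signal can be negated with arbitrarily small loss, and that

$$(d,u_1),(d,u_2)\rightsquigarrow(d,u_1+u_2). \tag{8}$$

**Large jumps.** We claim that

$$\text{for all }d,d'\text{ there is }u'>0\text{ with }(d,1)\rightsquigarrow(d',u'). \tag{9}$$

Otherwise the attainable $d'$ have a finite supremum $d^*$. Choose $w$ with $d(w;\{1\})=d^*$, and use (V) to choose $N$ with $d(w;N)\ne d^*$. After a small change of $w$ in the appropriate direction, $d(w;\{1\})$ and $d(w;N)$ lie strictly on opposite sides of $d^*$. Then (7) leads from the smaller to the larger, a contradiction.

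**Ladders.** The main step is to prove that, for $u>0$,

$$(d_1+d_2,u)\rightsquigarrow(d_1,u),(d_2,u)\qquad\text{and}\qquad(d_1,u),(d_2,u)\rightsquigarrow(d_1+d_2,u). \tag{10}$$

We are given strictly larger inputs. Enlarge $d_1,d_2$ slightly, keeping the input jumps strictly larger than required. Choose $u<u_{\rm out}<u_{\rm in}$ with $u_{\rm in}$ below all input budgets.

*Heavy users.* Take channels $A,B,C$ with background $\{1\}$, and write $c_a(S)=c(a;\{1\}+S)$. Choose reference weights $a,b$ such that

$$\ell_0=p(\{1\}),\qquad\ell_1=p(\{1,a\})=\ell_0+d_1,\qquad\ell_2=p(\{1,a,b\})=\ell_1+d_2 .$$

Choose a reference weight $z$ with $c_a(z)>2c_a(b)$ and $c_b(z)>2c_b(a)$. Introduce three heavy users.

| User | Weight | First channel | Second channel |
|---|---|---|---|
| 1 | $a$ | $C$ | $A$ |
| 2 | $z$ | $B$ | $C$ |
| 3 | $b$ | $C$ | $A$ |

Let $x_i=1$ if user $i$ is on its second channel. Choose $\theta_i$ so that the leading margin of user $i$ vanishes when $x_j=1$ for $j<i$ and $x_j=0$ for $j>i$.

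If $x_2=1$, the leading margin of user 1 is at least $c_a(z)-2c_a(b)>0$, so it wants $A$. If $x_2=0$, the leading margin of user 3 is at most $2c_b(a)-c_b(z)<0$, so it wants $C$. Thus content users are in one of the states

$$000,\quad100,\quad110,\quad111,$$

in which $A$ has level $\ell_0,\ell_1,\ell_1,\ell_2$ respectively.

*Control of user 2.* From the unused budget, (9) and a negation produce a signal that carries $1-\sigma$ and has jump above $d(z;\{1\})$. Wire it to $B$. No light user is attached to $C$. With a small $\beta_2>0$, in states $100$ and $110$ user 2 wants $C$ if $\sigma=0$ and wants $B$ if $\sigma=1$.

*Inputs and outputs.* Associate the jumps $d_1$, $d_2$, $d_1+d_2$ with the intervals $[\ell_0,\ell_1]$, $[\ell_1,\ell_2]$, $[\ell_0,\ell_2]$.

For an input with interval $[\ell_i,\ell_j]$, join its channel to $A$ by a light user of mass $u_{\rm in}$. This user wants $A$ when the level of $A$ is below a number $t_\sigma$, where $t_1-t_0$ is the input jump. We arrange that $t_0<\ell_i<\ell_j<t_1$ and that neither $t_\sigma$ is one of the three levels.

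For an output with interval $[\ell_i,\ell_j]$, take a new switch with $N=N'=\{1\}$ and jump slightly below $\ell_j-\ell_i$. Join $A$ to its channel $I$ by a light user of mass $u_{\rm out}$. As for a wire, we arrange that this user wants $A$ at levels at most $\ell_i$ and wants $I$ at levels at least $\ell_j$.

*Control of users 1 and 3.* Suppose that the light users are content. For $s=1,2$, subtract the largest possible $U_A$ at $\sigma=0$ and level $\ell_{s-1}$ from the smallest possible $U_A$ at $\sigma=1$ and level $\ell_s$. The contributions to this difference are as follows.

- An input contributes $u_{\rm in}(\mathbb 1[\ell_s<t_1]-\mathbb 1[\ell_{s-1}<t_0])$. This equals $u_{\rm in}$ if its interval contains $[\ell_{s-1},\ell_s]$, and is non-negative otherwise.
- An output contributes at least $-u_{\rm out}$ if its interval contains $[\ell_{s-1},\ell_s]$, and $0$ otherwise.

In both parts of (10), exactly one input interval and one output interval contain $[\ell_{s-1},\ell_s]$. So the difference is positive, and we pick $V_s$ strictly between the two values. Choose $\beta_1$ so that, in states $000$ and $100$, user 1 wants $A$ if $U_A<V_1$ and wants $C$ if $U_A>V_1$. Choose $\beta_3$ likewise, with $V_2$, for states $110$ and $111$.

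*Conclusion.* If $\sigma=0$, users 1, 2, 3 are not content in states $000$, $100$, $110$ respectively. In state $111$ all three are firm: user 1 because $x_2=1$, user 2 because both others have left $C$, and user 3 because $U_A=0$.

If $\sigma=1$, users 3, 2, 1 are not content in states $111$, $110$, $100$ respectively. In state $000$ all three are firm: user 3 because $x_2=0$, user 2 because both others are on $C$, and user 1 because all input and output users are on $A$.

In these two extreme states the light users are firm too. The output users sit on their channels $I$ exactly when $\sigma=0$. Each such channel is therefore a signal carrying $\sigma$, with any prescribed budget below $u_{\rm out}$. This proves (10).

**Proof of Lemma 3.** Let $\delta=d/n$ and $n'=\lceil d'/\delta\rceil$. By (8), (10) and splitting of budgets,

$$(d,u)\rightsquigarrow n\times(\delta,u)\rightsquigarrow(\delta,nu)\rightsquigarrow n'\times\Big(\delta,\frac{nu}{n'}\Big)\rightsquigarrow\Big(n'\delta,\frac{nu}{n'}\Big).$$

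Here $n'\delta\ge d'$, and $nu/n'\to du/d'>u'$ as $n\to\infty$. ∎

**Proof of Lemma 4.** Suppose that $\kappa(a;N)/d(a;N)>\kappa(a;N')/d(a;N')$. Then (7) multiplies the energy by a fixed factor greater than one. Alternating (7) with Lemma 3 shows that the rule amplifies. This proves (3). The remaining claims follow from $\lambda(a)=\kappa(a;\{1\})/d(a;\{1\})$ and Assumption 1. ∎

### C. Proof of Lemma 5

Let $a=a_0=a_n$, and let $a'$ be a slightly heavier type of the same class. By Assumption 1, there is a unique type $h$ of this class with

$$c_{a'}(h)-c_{a'}(a)=\iota(a',a_{n-1};N_n). \tag{11}$$

It depends continuously on $a'$. By the case $i=n$ of (4), if $a'$ is close to $a$ then

$$c_a(h)-c_a(a')>\iota(a,a_1;N_1). \tag{12}$$

We also take $a'$ so close to $a$ that the case $i=n-1$ of (4) remains true when $a_{i+1}$ is replaced by $a'$.

Take channels $Y_1,\dots,Y_n$ with backgrounds $N_1,\dots,N_n$, and channels $H,B$ with background $\{1\}$. Put $Y_0=Y_{n+1}=H$. Heavy user $i\in\{0,\dots,n\}$ chooses between $Y_i$ and $Y_{i+1}$, and $x_i=1$ denotes the latter. Its type is $a_i$, except that user $n$ has type $a'$. A heavy *helper* of type $h$ chooses between $H$ and $B$. The three users of $H$ will form an inverter, in the spirit of the three-player example in [6].

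Choose the thresholds as follows.

- For $0<i<n$, the leading margin of user $i$ is a constant plus
$$\iota(a_i,a_{i-1};N_i)\,x_{i-1}-\iota(a_i,a_{i+1};N_{i+1})\,(1-x_{i+1}),$$
with $a'$ in place of $a_{i+1}$ when $i=n-1$. By (4), we can make it always want $x_i=x_{i-1}$.
- The helper's threshold lies between $c_h(a)$ and $c_h(a')$. It wants $H$ if $x_n=0$ and wants $B$ if $x_n=1$.
- When the helper is content, user 0 meets $h$ on $H$ if $x_n=0$, and meets $a'$ if $x_n=1$. By (12), we can make it want $x_0=1-x_n$, whatever $x_1$ is.

So there are exactly two placements in which all heavy users other than $n$ are content, one for each value of $x_n$. In both, these users are firm by their leading margins. The cost difference of user $n$ is

$$c(a';N_n)+\iota(a',a_{n-1};N_n)-c_{a'}(h)\ \text{ if }x_n=0,\qquad c(a';N_n)-c_{a'}(a)\ \text{ if }x_n=1 .$$

By (11) these are equal, so we can make its leading margin vanish in both placements.

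Let $D$ exceed the range of levels of $Y_n$. Attach a wire of mass 1 from an input of jump above $D$ to $Y_n$. For a small $\beta>0$, user $n$ wants $x_n=\sigma$.

Now $B$ is a signal carrying $\sigma$, with jump $d(h;\{1\})$. Its budget is arbitrary, because the helper is firm by its leading margin. Thus $(D,1)\rightsquigarrow(d(h;\{1\})/2,\,u)$ for every $u$. By (9) and rescaling of budgets, the rule amplifies. ∎

### D. Proof of Lemma 6

Given a digraph, consider bits $y_v$ such that $y_v=1$ exactly when all in-neighbours of $v$ have bit $0$. Such assignments correspond to kernels of the reversed digraph. Deciding whether a kernel exists is NP-complete even when all in-degrees and out-degrees are at most two [15].

Since $(1,\frac12)\rightsquigarrow(2,4)$, we can fix a converter from $(2,1)$ to a signal with jump above 2 and budget above 4.

For each vertex $v$, take a switch with $N=N'=\{1\}$ and jump 2. Let it want its channel $I_v$ if $U_{I_v}<3/2$, and want $O_v$ if $U_{I_v}>3/2$. Let $y_v=1$ if it is on $I_v$. Then $I_v$ is a signal $(2,1)$ carrying $y_v$, and we attach a copy of the converter to it. For each arc $(v,v')$, run a wire of mass 2 from the output of that copy to $I_{v'}$.

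If all mobile users are content, each converter reproduces its bit, and the wire of $(v,v')$ is on $I_{v'}$ exactly when $y_v=1$. A converter puts mass at most 1 on its input channel. Hence $y$ is an assignment of the required kind. Conversely, each such assignment gives a profile in which all mobile users are firm.

Each channel is usable by a bounded number of users, and all parameters come from a fixed finite list. One value of $\epsilon$ therefore makes (2) valid for all these digraphs. This proves NP-hardness.

A directed triangle gives a game without an equilibrium. Replacing its zero qualities by sufficiently small positive numbers leaves those channels strictly dominated, and so creates no equilibrium. ∎

### E. Proof of Theorem 1

By Lemmas 1, 2 and 6, it suffices to show that a rule that does not amplify is balanced. For such a rule, (3) holds by Lemma 4, and (4) has no solution by Lemma 5. Define

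$$J(a,b;N)=\frac{\iota(a,b;N)}{\lambda(a)},\qquad\omega(a,b;N)=J(a,b;N)-J(b,a;N).$$

By Lemma 2 we must prove that $\omega=0$. For non-empty $N$, (3) gives

$$\partial_vJ(a,b;N+v)\big|_{v=0}=\Delta(a,b;N)=\partial_vJ(b,a;N+v)\big|_{v=0}. \tag{13}$$

*(i) $\omega$ does not depend on $N$.* Take $N$ with $\Delta(a,b;N)\ne0$, and let $s$ be the weight of one of its members. Suppose that $\partial_s\omega\ne0$. By (13), the map

$$(s,v)\mapsto\big(J(a,b;N+v),\,J(b,a;N+v)\big)$$

has an invertible derivative at $v=0$. One of the vectors $\pm(1,-1)$ is therefore the image of a direction with non-negative $v$-component. A short move in that direction changes the two coordinates in opposite senses. We obtain crowds $N_1,N_2$ with

$$J(b,a;N_1)>J(b,a;N_2),\qquad J(a,b;N_2)>J(a,b;N_1).$$

This is (4) with $n=2$, a contradiction.

Thus $\partial_s\omega=0$ on a dense set, by Assumption 2, and hence everywhere. Letting all weights in $N$ tend to $0$ gives $\omega(a,b;N)=\omega(a,b;\emptyset)$. We denote this continuous function by $\omega(a,b)$.

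*(ii) Mixed differences vanish.* Let $a,a'$ belong to one class and $b,b'$ to one class. Put

$$R=\omega(a',b)-\omega(a,b)+\omega(a,b')-\omega(a',b').$$

Fix a pair of types $(a^\circ,b^\circ)$. By (13) and Assumption 2, the function $v\mapsto J(a^\circ,b^\circ;N+v)$ is non-constant for some non-empty $N$. By continuity, there is an open interval contained in the range of $v\mapsto J(a,b;N+v)$ for all $(a,b)$ near $(a^\circ,b^\circ)$. Let $j_1$ be its midpoint.

Suppose that $R>0$ for some $a,a'$ near $a^\circ$ and $b,b'$ near $b^\circ$. Set

$$j_2=j_1-\omega(a,b)+\omega(a',b)-\tfrac R4,\qquad j_3=j_2-\tfrac R4,\qquad j_4=j_1+\tfrac R4 .$$

If the neighbourhood is small enough, these numbers lie in the interval. Choose crowds with

$$J(a,b;N_1)=j_1,\quad J(a',b;N_2)=j_2,\quad J(a',b';N_3)=j_3,\quad J(a,b';N_4)=j_4 .$$

For $(a_1,a_2,a_3,a_4)=(b,a',b',a)$, the inequalities (4) read

$$j_1-\omega(a,b)>j_2-\omega(a',b),\qquad j_2>j_3,$$

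$$j_3-\omega(a',b')>j_4-\omega(a,b'),\qquad j_4>j_1 .$$

Each holds with slack $R/4$, a contradiction. Exchanging $a$ and $a'$ excludes $R<0$. So $R=0$ on all small rectangles near any point, and by compactness and subdivision $R=0$ on all rectangles.

*(iii) $\omega=0$.* As the weight of $b'$ tends to $0$, we have $\iota(a,b';\{1\})\to0$. Meanwhile $\iota(b',a;\{1\})$ stays bounded and $\lambda(b')\to\infty$. Hence $\omega(a,b')\to0$ for every $a$, and (ii) gives

$$\omega(a,b)=\omega(a',b)=-\omega(b,a').$$

Letting the weight of $a'$ tend to $0$ completes the proof. ∎

### F. Proof of Theorem 2

*Upper bound.* Suppose that $\eta>0$ and that the rule does not amplify. By Lemma 6, this covers every stable rule with $\eta>0$. Put $G=\log(1/\eta)$. The total airtime of a crowd $S$ is $L(S)e^{-F(S)}$, so

$$\xi(S):=F(S)-\log L(S)\in[0,G].$$

By continuity, $p(N)=F(N)-F(\{1\})=\log L(N)+O(1)$. If (V) failed at some $w$, then $p(\{1\}+n\times w)$ would grow linearly in $n$. Thus (V) holds, and with it (3).

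The derivative $\kappa(a;S-a)=\partial_vF(S+v)|_{v=0}$ does not depend on the choice of $a\in S$. So (3) gives, for any two members $a,b$ of $S$,

$$\lambda(a)[F(S)-F(S-a)]=\lambda(b)[F(S)-F(S-b)].$$

Let $r=\lambda(a)/\lambda(b)$, and suppose that $r\le1$. Taking $S=N+b$ with $a\in N$, we obtain

$$F(N)=(1-r)F(N+b)+rF(N-a+b).$$

Iterate this identity on the first term. The remainder $(1-r)^iF(N+i\times b)$ tends to $0$. So replacing $a$ by a geometric number of copies of $b$ preserves $F$ in expectation.

Let $Z_n$ be the time of the $n$-th success in independent trials with success probability $r$. Then $F(n\times a)=\mathbb E F(Z_n\times b)$. With $\xi_j=\xi(j\times b)$, it follows that

$$G\ \ge\ \xi(n\times a)-\xi(\{a\})=\mathbb E\,\xi_{Z_n}-\mathbb E\,\xi_{Z_1}+\chi_n(r), \tag{14}$$

where $\chi_n(r)=\mathbb E\log(Z_n/n)-\mathbb E\log Z_1$. By concavity, $\chi_n\ge0$.

Put $\rho=-\log(1-r)$. We may take $Z_n=\sum_{i\le n}\lceil X_i/\rho\rceil$, so that $\sum_iX_i\le\rho Z_n\le\sum_iX_i+n\rho$. Since $\mathbb E\log\sum_{i\le n}X_i=\sum_{i<n}1/i-\gamma$, this gives

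$$\lim_{r\to0}\chi_n(r)=\sum_{i<n}\frac1i-\log n .$$

Fix $r_0\in(0,1)$, and choose $b$ with $\lambda(b)>\lambda(1)/r_0$. By continuity of $\lambda$, every $r\in[r_0,1]$ arises from some $a$. We may therefore integrate (14) against $dr/r$. For $j\ge n$,

$$\mu_n(j):=\int_{r_0}^1\Pr(Z_n=j)\frac{dr}r=\int_{r_0}^1\binom{j-1}{n-1}r^{n-1}(1-r)^{j-n}dr=\frac1j\Pr\big(\mathrm{Bin}(j,r_0)<n\big).$$

Thus $\mu_n(j)\ge\mu_1(j)$ for $j\ge n$. For $j<n$ we have $\mu_n(j)=0$ and $\mu_1(j)\le1$. Hence $\sum_j\xi_j(\mu_n(j)-\mu_1(j))\ge-nG$, and

$$G\log\frac1{r_0}\ \ge\ -nG+\int_{r_0}^1\chi_n(r)\frac{dr}r .$$

Divide by $\log(1/r_0)$ and let $r_0\to0$. This gives $G\ge\sum_{i<n}1/i-\log n$. Letting $n\to\infty$ yields $G\ge\gamma$.

*Attainment.* Put $W_S=\sum_lw_lX_l$. Concavity of the logarithm and $\mathbb E\log X_l=-\gamma$ give

$$\log L(S)-\gamma\le\mathbb E\log W_S\le\log L(S).$$

So the total airtime under (5) lies in $[e^{-\gamma},1]$.

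Let $\varphi(y)=y\log y-y$. Integration by parts (Stein's identity for the exponential law) gives

$$\mathbb E\varphi(y+wX)-\varphi(y)=w\,\mathbb E\log(y+wX).$$

Hence (1) holds with $\lambda(w)=1/w$ and

$$\Phi(S)=\mathbb E\varphi(W_S)+\sum_l(\gamma w_l-w_l\log w_l).$$

Finally, $c(w;N)=\mathbb E\log W_{N+w}-\mathbb E\log W_{\{1,w\}}$, and its partial derivatives are $\mathbb E[X_l/W_{N+w}]$. These are finite and continuous when at least two weights are positive, because $\mathbb E[1/(X_1+X_2)]<\infty$. Also $\kappa(w;\{1\})\ge1/(1+w)$ by Jensen's inequality. The rest of Assumption 1 follows by dominated and monotone convergence. ∎

### G. Proof of Theorem 3

*Upper bound.* Again suppose that $\eta>0$ and that the rule does not amplify, and put $G=\log(1/\eta)$. Write $\tau(w,x)$ and $p(x)$, with $x=L(N)$. Crowds of equal users give

$$\eta\le i\,\tau(w,(i-1)w)\le1\qquad(i=1,2,\dots). \tag{15}$$

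For rational $x>0$, let $w\to0$ through values for which $1/w$ and $x/w$ are integers. Then (15) gives $|p(x)-\log x|\le G$, and continuity extends this to all $x>0$. As before, (V) and (3) follow.

Put $Q(y)=\int_0^yp$, so that $Q(y)/y=\log y+O(1)$. Integrating (3) in $x$ gives

$$\log\frac{\tau(w,0)}{\tau(w,(i-1)w)}=\lambda(w)\,[Q(iw)-Q((i-1)w)-Q(w)]. \tag{16}$$

As $i\to\infty$, the left side is $\log i+O(1)$ and the right side is $\lambda(w)\,w\log i+O(1)$. Hence $\lambda(w)=1/w$.

By (15), the left side of (16) is at most $G+\log i$. Averaging over $i=1,\dots,n$ yields

$$\frac{Q(nw)}{nw}-\frac{Q(w)}w\le G+\frac{\log n!}n .$$

Sum this over $w=1,n,\dots,n^{j-1}$, divide by $j$, and let $j\to\infty$. We obtain $G\ge\log n-\frac1n\log n!$, which tends to $1$.

*Attainment.* For $0<s\le1$ we have $1/e\le(1-s)^{(1-s)/s}\le1$. So the total airtime under (6) lies in $[1/e,1]$. Moreover,

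$$-w\log\tau(w,x)=(x+w)\log(x+w)-x\log x-w\log w .$$

Thus (1) holds with $\lambda(w)=1/w$ and $\Phi(S)=L(S)\log L(S)-\sum_lw_l\log w_l$. Assumption 1 follows from the formula

$$c(w,x)=\int_0^1\log\frac{x+wt}{1+wt}\,dt .\qquad∎$$

## References

[1] S. Maghsudi and S. Stańczak, "Channel selection for network-assisted D2D communication via no-regret bandit learning with calibrated forecasting," arXiv:1404.7061, 2014.

[2] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[3] H.-L. Chen, T. Roughgarden and G. Valiant, "Designing network protocols for good equilibria," *SIAM J. Comput.*, vol. 39, 2010.

[4] R. Gopalakrishnan, J. R. Marden and A. Wierman, "Potential games are necessary to ensure pure Nash equilibria in cost sharing games," arXiv:1402.3610, 2014.

[5] T. Harks and M. Klimm, "On the existence of pure Nash equilibria in weighted congestion games," *Math. Oper. Res.*, vol. 37, 2012.

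[6] I. Milchtaich, "Congestion games with player-specific payoff functions," *Games Econ. Behav.*, vol. 13, 1996.

[7] K. Takazawa, "Generalizations of weighted matroid congestion games: pure Nash equilibrium, sensitivity analysis, and discrete convex function," *J. Comb. Optim.*, vol. 38, 2019.

[8] I. Milchtaich, "Weighted congestion games with separable preferences," *Games Econ. Behav.*, vol. 67, 2009.

[9] M. Mavronicolas, I. Milchtaich, B. Monien and K. Tiemann, "Congestion games with player-specific constants," in *Proc. MFCS*, 2007.

[10] C. Georgiou, T. Pavlides and A. Philippou, "Network uncertainty in selfish routing," in *Proc. IPDPS*, 2006.

[11] R. Xu, H. Wang, X. Zhang, B. Li and P. Cui, "PPA-Game: Characterizing and learning competitive dynamics among online content creators," arXiv:2403.15524, 2024.

[12] "Congestion games with resource-dependent weights and weight-scaled payoff functions," arXiv:2612.37137, 2026.

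[13] K. Cohen and A. Leshem, "Distributed game theoretic optimization and management of multichannel ALOHA networks," arXiv:1312.7513, 2013.

[14] S. Hart and Y. Mansour, "How long to equilibrium? The communication complexity of uncoupled equilibrium procedures," *Games Econ. Behav.*, vol. 69, 2010.

[15] A. S. Fraenkel, "Planar kernel and Grundy with $d\le3$, $d_{\rm out}\le2$, $d_{\rm in}\le2$ are NP-complete," *Discrete Appl. Math.*, vol. 3, 1981.
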